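\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\LARGE\bf A Short Proof of Stability Conditions for Two Stochastic Traffic Flows Sharing a Common Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Where two traffic flows enter a common link, the priority given to each can decide whether the upstream queues stay bounded. Jin and Wen gave stability conditions for a fluid model of such a merge with on--off Markovian inflows. We derive these conditions from two elementary estimates on a weighted sum of the queues, without ergodicity or the Foster--Lyapunov criterion. Two hypotheses are added, and we show that the printed theorem is false if either is dropped. For the necessary conditions, each peak inflow exceeds the rate guaranteed to its link. For the claim that all priorities stabilize light traffic, the receiving flow does not lie strictly between the two upstream capacities. The same estimates give an exact stability criterion for the merge for all parameter values. They also give the merge-diverge theorem of Jin and Wen for merge rules that respect the storage limit and admit each class at its guaranteed rate until it fills its share of the storage.
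\end{abstract}

\section{Introduction}

On highways and in airspace, routes with different endpoints often overlap. In the basic configuration, two classes of traffic arrive on links 1 and 2, merge into link 3, and leave by links 4 and 5. The inflows switch on and off at random, so queues form even when the average demand is below capacity. An operator divides the entrance to link 3 between the classes by means of a priority vector, and wants to know which vectors keep the queues bounded.

Jin and Wen \cite{jw} studied this question in a fluid model. Their main theorem \cite[Theorem 1]{jw} says when a merging junction has a stabilizing priority vector, and gives an inner and an outer bound on the set of such vectors. For the outer bound, they appeal to ergodicity of the joint process of inflows and queues \cite{ch} and eliminate occupation probabilities from balance equations. For the inner bound, they construct a Lyapunov function that depends on the inflow mode and apply the Foster--Lyapunov criterion \cite{mt}.

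In this paper, we replace both arguments by estimates on one scalar \emph{workload}, a weighted sum of the queues. A workload that drains no faster than its mean inflow keeps its initial value on average, up to a constant. A workload that drains faster is bounded on average, because a process that moves at bounded speed has bounded correlation with the current inflow. Each estimate takes a few lines, and each clause of the theorem is then a choice of weights. The only probabilistic tools are the conditional mean of a two-state chain and optional stopping at a bounded time.

Our main contribution is this proof (Theorem~\ref{thm1}). It covers every clause of the original theorem, including the strictness of the necessary inequalities, which is not argued in \cite{jw}. The printed statement needs two corrections. For the necessary conditions, we assume that each peak inflow exceeds the rate guaranteed to its link. For the clause on arbitrary priorities, we assume that the receiving flow is not strictly between the upstream capacities. Counterexamples show that neither assumption can simply be dropped. No parameter values are left undecided: Proposition~\ref{exact} gives the exact set of stabilizing priorities in all cases, and so also closes the gap between the two bounds. One more workload gives the merge-diverge result \cite[Theorem 2]{jw}, under a storage bound and an admission guarantee that the original proof also uses (Theorem~\ref{thm2}).

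The ingredients have precedents. Squaring a weighted sum of queues is standard and is done in \cite{jw}. In discrete time, Neely combined quadratic drift with decaying memory \cite{neely10} and with bounds on the correlation between backlog and bursty arrivals \cite{neely09}; Proposition~\ref{suf} is a continuous-time form of that idea. Isolating a queue by its guaranteed rate is familiar from generalized processor sharing \cite{pg}. The merge itself is a fluid relative of the coupled-processor model \cite{fi,cb}. Stability regions of the shape in Proposition~\ref{exact}(i) are known for that model and its relatives, by stochastic comparison for Bernoulli or Poisson arrivals \cite{re,bjl} and through reflected processes for L\'evy input \cite[Section 1.2]{bi}. Those results concern other inputs, and we use none of them.

Section~\ref{merge} treats the merging junction, and Section~\ref{network} adds the diverge. Section~\ref{examples} contains a numerical comparison and the counterexamples. Section~\ref{conclusion} closes with some remarks.

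\section{Analysis of merging junction}\label{merge}

\subsection{Model and main result}

We use the model of \cite{jw}; all capacities, peak inflows and transition rates are positive. The inflows $A_1,A_2$ are independent Markov chains. The chain $A_k$ jumps from $0$ to $a_k^+$ at rate $\lambda_k$ and back at rate $\mu_k$. Put $\gamma_k=\lambda_k+\mu_k$ and $\bar a_k=\lambda_ka_k^+/\gamma_k$. If $\mathcal F_s$ is the history up to time $s$, the transition probabilities of a two-state chain give
\begin{equation}\label{memory}
\E[A_k(t)-\bar a_k\mid\mathcal F_s]=e^{-\gamma_k(t-s)}\big(A_k(s)-\bar a_k\big),\qquad s\le t.
\end{equation}

Link $k\in\{1,2\}$ has capacity $F_k$ and queue $Q_k\ge0$. Its sending flow $s_k$ is $A_k$ if $Q_k=0$ and $F_k$ otherwise. Link 3 has receiving flow $R_3$, which is divided according to a priority vector in $\Phi=\{\phi\in[0,1]^2:\phi_1+\phi_2=1\}$. With $j$ denoting the other upstream link,
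\begin{equation}\label{dynamics}
\dot Q_k=A_k-f_{k3},\qquad
f_{k3}=\min\{s_k,\ R_3\mathbb I_{Q_j=0}+\phi_kR_3\mathbb I_{Q_j>0}\}.
\end{equation}
Statements about flows are meant for almost every time. For each deterministic initial condition, we fix an adapted, absolutely continuous solution of \eqref{dynamics} that respects the capacities, $f_{k3}\le F_k$. A piecewise linear one is obtained by keeping an empty queue empty for as long as its inflow can be discharged. Our results hold for any choice.

For a process $X\ge0$, write
\[
\avg X=\limsup_{T\to\infty}\frac1T\int_0^T\E X(t)\,dt.
\]
We call $X$ \emph{bounded on average} if there is one constant $Z<\infty$ with $\avg X\le Z$ for all initial conditions. As in \cite{jw}, $\phi$ is \emph{stabilizing} if $Q_1+Q_2$ is bounded on average.

Define
\[
G_k=\min\{F_k,R_3\},\qquad c_k=\min\{F_k,\phi_kR_3\}.
\]
By \eqref{dynamics}, a non-empty link $k$ discharges at rate $G_k$ if the other link is empty, and at its \emph{guaranteed rate} $c_k$ otherwise. These rates satisfy
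\begin{equation}\label{rates}
\phi_kG_k\le c_k\le G_k.
\end{equation}
The theorem concerns the conditions
\begin{gather}
\bar a_1<F_1,\qquad \bar a_2<F_2,\qquad \bar a_1+\bar a_2<R_3,\label{nominal}\\
\frac{\bar a_1}{F_1}+\frac{\bar a_2}{F_2}<1,\label{light}
\end{gather}
and the following sets, where $x/0=\infty$ for $x>0$:
\begin{align*}
\Phi_1&=\{\phi\in\Phi:\ \phi_1>\bar a_1/R_3,\ \phi_2>\bar a_2/R_3\},\\
\Phi_0&=\Big\{\phi\in\Phi:\ \frac{\bar a_1}{F_1}+\frac{\bar a_2}{F_2}
+\Big(1-\frac{\phi_1R_3}{F_1}-\frac{\phi_2R_3}{F_2}\Big)\min_{k}\frac{\bar a_k}{\phi_kR_3}\le1\Big\}.
\end{align*}

\begin{Theorem}\label{thm1}
The merging junction has the following properties.
\begin{enumerate}
\item[(a)] If \eqref{nominal} holds, then $\Phi_1$ is non-empty and every $\phi\in\Phi_1$ is stabilizing.
\item[(b)] If \eqref{nominal} and \eqref{light} hold, and $R_3$ is not strictly between $F_1$ and $F_2$, then every $\phi\in\Phi$ is stabilizing.
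\item[(c)] If $\phi$ is stabilizing and
\begin{equation}\label{peak}
a_1^+>c_1,\qquad a_2^+>c_2,
\end{equation}
then \eqref{nominal} holds and $\phi\in\Phi_0$.
\end{enumerate}
In particular, if $a_k^+>G_k$ for $k=1,2$, then a stabilizing priority vector exists if and only if \eqref{nominal} holds, and no vector outside $\Phi_0$ is stabilizing.
\end{Theorem}

This is \cite[Theorem 1]{jw}, with the condition on $R_3$ added in (b) and \eqref{peak} added in (c). Both are implicit in the balance equations (9a)--(9b) of \cite{jw}, in which a link that queues alone discharges at rate $F_k$ and an empty link discharges nothing. Section~\ref{examples} shows that (b) and (c) fail without them.

\subsection{Proof of Theorem~\ref{thm1}}

A \emph{workload} with weights $w\in[0,\infty)^2$ and \emph{drain} $g$ is an absolutely continuous process $W\ge0$, with $W(0)$ deterministic, such that
\[
\dot W=w\cdot A-g.
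\]
Here $g$ is progressively measurable, and $g$ and $w\cdot A$ take values in an interval $[0,L]$ that does not depend on the initial condition. Thus $|\dot W|\le L$. For example, $w\cdot Q$ is a workload with drain $w_1f_{13}+w_2f_{23}$. We write
\[
\xi=w\cdot(A-\bar a),\qquad
\eta(t)=\sum_kw_ka_k^+e^{-\gamma_kt},\qquad
\kappa=\int_0^\infty\eta(t)\,dt=\sum_k\frac{w_ka_k^+}{\gamma_k}.
\]

We begin with a necessary condition for a workload to be bounded on average.

\begin{Proposition}\label{nec}
Let $W$ be a workload that is bounded on average and whose initial value can be arbitrarily large. If $c$ is a constant and $g\le c$ whenever $W>0$, then $w\cdot\bar a<c$.
\end{Proposition}

\emph{Proof:}
By \eqref{memory}, $A_k(t)/\gamma_k+\int_0^t(A_k-\bar a_k)\,ds$ is a martingale. Hence, for every bounded stopping time $\sigma$,
\begin{equation}\label{stop}
\Big|\E\int_0^\sigma\xi\,ds\Big|\le\kappa.
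\end{equation}
Suppose that $w\cdot\bar a\ge c$, so that $\dot W\ge\xi$ whenever $W>0$. Let $\sigma$ be the smaller of $t$ and the first zero of $W$. Then $W(t)\ge W(\sigma)\ge W(0)+\int_0^\sigma\xi\,ds$, and so $\E W(t)\ge W(0)-\kappa$ for all $t$. Thus no bound on $\avg W$ holds for all initial conditions.
\QED

The matching sufficient condition comes with an explicit bound.

\begin{Proposition}\label{suf}
Let $W$ be a workload and $\varepsilon>0$. If $g\ge w\cdot\bar a+\varepsilon$ whenever $W>0$, then $\avg W\le\kappa L/\varepsilon$.
\end{Proposition}

\emph{Proof:}
By \eqref{memory}, $|\E[\xi(t)\mid\mathcal F_s]|\le\eta(t-s)$. Writing $W(t)=W(0)+\int_0^t\dot W\,ds$ gives
\begin{equation}\label{cov}
\E[W(t)\xi(t)]=W(0)\,\E\xi(t)+\int_0^t\E\big[\dot W(s)\,\E[\xi(t)\mid\mathcal F_s]\big]\,ds
\le W(0)\eta(t)+\kappa L.
\end{equation}
By hypothesis,
\begin{equation}\label{square}
\tfrac12\tfrac{d}{dt}W^2=W\xi+W(w\cdot\bar a-g)\le W\xi-\varepsilon W.
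\end{equation}
Integrate over $[0,T]$, take expectations, and use \eqref{cov} and $W(T)^2\ge0$ to get
\[
\varepsilon\int_0^T\E W(t)\,dt\le\tfrac12W(0)^2+\kappa W(0)+\kappa LT.
\]
Divide by $\varepsilon T$ and let $T\to\infty$.
\QED

It remains to choose the weights.

\medskip
\emph{Proof of Theorem~\ref{thm1}:}
(a) The vector $\bar a/(\bar a_1+\bar a_2)$ lies in $\Phi_1$. For any $\phi\in\Phi_1$, we have $f_{k3}\ge c_k>\bar a_k$ whenever $Q_k>0$. Apply Proposition~\ref{suf} to $Q_1$ and to $Q_2$.

(b) Take $W=Q_1/G_1+Q_2/G_2$. The pair $(G_1,G_2)$ is $(F_1,F_2)$ or $(R_3,R_3)$, so $w\cdot\bar a<1$ by \eqref{light} or \eqref{nominal}. If exactly one queue is non-empty, it contributes $1$ to the drain. If both are, the drain is at least $\phi_1+\phi_2=1$ by \eqref{rates}. Apply Proposition~\ref{suf}.

(c) The derivative of $Q_k$ vanishes almost everywhere on $\{Q_k=0\}$. So if link $k$ is empty and the other is not, then $A_k=f_{k3}\le c_k<a_k^+$, which forces $A_k=f_{k3}=0$. Hence
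\begin{equation}\label{three}
(f_{13},f_{23})=
\begin{cases}
(G_1,0)&Q_1>0,\ Q_2=0,\\
(c_1,c_2)&Q_1>0,\ Q_2>0,\\
(0,G_2)&Q_1=0,\ Q_2>0.
\end{cases}
\end{equation}
Proposition~\ref{nec}, applied to $Q_1$, $Q_2$ and $Q_1+Q_2$, now gives \eqref{nominal}.

If $\phi_2>0$, take $W=Q_1+\beta Q_2$ with $\beta=(G_1-c_1)/c_2$. Its drain is $G_1$ in the first two cases of \eqref{three}. In the third it is $\beta G_2\le G_1$, since $G_1-c_1\le\phi_2G_1$ and $c_2\ge\phi_2G_2$ by \eqref{rates}. Proposition~\ref{nec} gives
\begin{equation}\label{sharp}
\bar a_1+(G_1-c_1)\frac{\bar a_2}{c_2}<G_1.
\end{equation}
Number the links so that the minimum in the definition of $\Phi_0$ is $m=\bar a_2/(\phi_2R_3)$. Then $\phi_2>0$ and $m\le\bar a_2/c_2$. Also $m<1$, because $mR_3\le\bar a_1+\bar a_2$. By \eqref{sharp},
\[
\bar a_1<(1-m)G_1+mc_1\le(1-m)F_1+m\phi_1R_3.
\]
The expression defining $\Phi_0$ equals $m+(\bar a_1-m\phi_1R_3)/F_1$, which is therefore less than $1$.
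\QED

\subsection{Exact set of stabilizing priorities}

Theorem~\ref{thm1} is now proved. The same tools decide the cases that it leaves out.

\begin{Proposition}\label{exact}
Let $\phi\in\Phi$.
\begin{enumerate}
\item[(i)] If \eqref{peak} holds, number the links so that $\bar a_2/c_2\le\bar a_1/c_1$. Then $\phi$ is stabilizing if and only if \eqref{sharp} holds.
\item[(ii)] If \eqref{peak} fails, number the links so that $a_2^+\le c_2$. Then $\phi$ is stabilizing if and only if $\bar a_1<G_1$.
\end{enumerate}
\end{Proposition}

\emph{Proof:}
Suppose that the inequality $g\ge w\cdot\bar a+\varepsilon$ in Proposition~\ref{suf} is known only when $W>Y$, for some process $Y\ge0$. Since $g\ge0$, inequality \eqref{square} remains true with $(w\cdot\bar a+\varepsilon)Y$ added on the right. The same integration gives
\begin{equation}\label{slack}
\varepsilon\avg W\le\kappa L+(w\cdot\bar a+\varepsilon)\avg Y.
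\end{equation}

(i) The numbering forces $\phi_2>0$, so the necessity of \eqref{sharp} was shown above. Conversely, assume \eqref{sharp}. Its left side is at least $G_1\bar a_2/c_2$, because $\bar a_1\ge c_1\bar a_2/c_2$. Hence $\bar a_2<c_2$, and $Q_2$ is bounded on average by Proposition~\ref{suf}. The workload $W=Q_1+\beta Q_2$ has drain $G_1>\bar a_1+\beta\bar a_2$ whenever $W>\beta Q_2$. Apply \eqref{slack} with $Y=\beta Q_2$.

(ii) Necessity is Proposition~\ref{nec} for $W=Q_1$. For the converse, note that $Q_2$ is non-increasing. Let $\tau$ be its first zero and $\sigma=\min\{t,\tau\}$. By \eqref{stop},
\[
0\le\E Q_2(\sigma)\le Q_2(0)+a_2^+/\gamma_2-(c_2-\bar a_2)\E\sigma.
\]
As $\bar a_2<a_2^+\le c_2$, we get $\E\tau<\infty$, and so $t\,\mathsf P(\tau>t)\to0$. The queues grow at most linearly. Therefore the means of $Q_2(t)$ and of $Y(t)=Q_1(t)\mathbb I_{\tau>t}$ tend to $0$. Finally, $f_{13}=G_1>\bar a_1$ whenever $Q_1>Y$. Apply \eqref{slack} to $W=Q_1$.
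\QED

\section{Analysis of merge-diverge network}\label{network}

\subsection{Model and main result}

Link 3 now has capacity $F_3$ and storage $\Theta>0$, and holds an amount $Q_3^k\ge0$ of class $k$. Links 4 and 5 have receiving flows $R_4$ and $R_5$. The initial upstream queues are arbitrary, and
\[
\dot Q_k=A_k-f_{k3}\quad(k=1,2),\qquad
\dot Q_3^1=f_{13}-f_{34},\qquad
\dot Q_3^2=f_{23}-f_{35}.
\]
The flows are non-negative and progressively measurable, with
\begin{equation}\label{caps}
f_{k3}\le F_k,\qquad f_{34}\le R_4,\qquad f_{35}\le R_5,\qquad f_{34}+f_{35}\le F_3.
\end{equation}
When link 3 is non-empty, it discharges by the proportional rule of \cite{jw}. With $\psi_k=Q_3^k/(Q_3^1+Q_3^2)$, this rule is
\begin{equation}\label{diverge}
f_{34}=\min\Big\{\psi_1F_3,\ R_4,\ \frac{\psi_1}{\psi_2}R_5\Big\},\qquad
f_{35}=\min\Big\{\psi_2F_3,\ R_5,\ \frac{\psi_2}{\psi_1}R_4\Big\}.
\end{equation}

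The merge formulas printed in \cite{jw} do not enforce the storage limit, since a full link 3 still offers the receiving flow $F_3$ when it discharges less. We therefore allow any merge rule whose trajectories have the following two properties:
\begin{enumerate}
\item[(S)] $Q_3^1+Q_3^2\le\Theta$ at all times;
\item[(G)] $f_{k3}\ge\min\{F_k,\phi_kF_3\}$ whenever $Q_k>0$ and $Q_3^k<\phi_k\Theta$.
\end{enumerate}
They describe, for instance, a link that reserves the storage $\phi_k\Theta$ for class $k$. The original argument relies on both; the proof of \cite[Lemma 1]{jw} uses the rate in (G) without the restriction on $Q_3^k$. Here they are assumptions, and we make no claim about rules that violate them. Stability is defined as before.

\begin{Theorem}\label{thm2}
Suppose that the merge rule satisfies (S) and (G) for each $\phi\in\Phi$. Then a stabilizing priority vector exists if and only if
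\begin{equation}\label{nominal2}
\bar a_1<\min\{F_1,R_4\},\qquad \bar a_2<\min\{F_2,R_5\},\qquad \bar a_1+\bar a_2<F_3.
\end{equation}
Moreover, every vector in the following set is stabilizing:
\begin{align*}
\Phi_2=\big\{\phi\in\Phi:\ &\bar a_1<\min\{F_1,\phi_1F_3,R_4,(\phi_1/\phi_2)R_5\},\\
&\bar a_2<\min\{F_2,\phi_2F_3,R_5,(\phi_2/\phi_1)R_4\}\big\}.
\end{align*}
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm2}}

Let $\phi$ be stabilizing. By (S), the five workloads
\[
Q_1,\qquad Q_2,\qquad Q_1+Q_3^1,\qquad Q_2+Q_3^2,\qquad Q_1+Q_2+Q_3^1+Q_3^2
\]
are bounded on average. Their drains are the left sides of \eqref{caps}, so Proposition~\ref{nec} gives \eqref{nominal2}.

Conversely, \eqref{nominal2} implies that $\bar a/(\bar a_1+\bar a_2)\in\Phi_2$. Take any $\phi\in\Phi_2$; both of its entries are positive. Consider the workload
\[
W=Q_1+(Q_3^1-\phi_1\Theta)_+,
\]
which has weights $(1,0)$. If $Q_3^1\ge\phi_1\Theta$, its drain is $f_{34}$. In this case $\psi_1\ge\phi_1$ by (S), so $f_{34}\ge\min\{\phi_1F_3,R_4,(\phi_1/\phi_2)R_5\}$ by \eqref{diverge}. If $Q_3^1<\phi_1\Theta$ and $W>0$, then $Q_1>0$, and the drain is $f_{13}\ge\min\{F_1,\phi_1F_3\}$ by (G). Both lower bounds exceed $\bar a_1$. By Proposition~\ref{suf}, $W$ is bounded on average, and hence so is $Q_1$. Exchanging the classes gives the same for $Q_2$.
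\QED

\section{Numerical examples}\label{examples}

We first take the values used in \cite{jw}, namely $\bar a_k=1200$ and $F_k=1500$ veh/hr, with $a_k^+>1500$ and $R_3>2400$. Put $x=R_3\min\{\phi_1,\phi_2\}$. The set $\Phi_1$ is given by $x>1200$, and $\Phi_0$ by $x\ge2000-R_3/3$. For $\phi_1\le\phi_2$, condition \eqref{sharp} reads $4c_1+c_2>6000$. So the merge is stable exactly when
\[
x>\max\{1125,\ 2000-R_3/3\}.
\]
Table~\ref{table} shows that the gap between $\Phi_1$ and $\Phi_0$ can contain both stabilizing and destabilizing vectors.

\begin{table}[ht]
\centering
\caption{Ranges of $\phi_1$ at the merging junction.}\label{table}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$R_3$ (veh/hr) & $\Phi_1$ & stabilizing & $\Phi_0$\\
\hline
2500 & $(12/25,\,13/25)$ & $(7/15,\,8/15)$ & $[7/15,\,8/15]$\\
3000 & $(2/5,\,3/5)$ & $(3/8,\,5/8)$ & $[1/3,\,2/3]$\\
\hline
\end{tabular}
\end{table}

The second example shows that the condition on $R_3$ cannot be removed from Theorem~\ref{thm1}(b). Let
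\[
R_3=10,\quad (F_1,F_2)=(20,5),\quad a^+=(30,30),\quad \bar a=(6,3),\quad \phi=(1,0).
\]
Both \eqref{nominal} and \eqref{light} hold. By \eqref{three}, the workload $Q_1+2Q_2$ has drain $10$ whenever it is positive, while its mean inflow is $12$. By Proposition~\ref{nec}, $\phi$ is not stabilizing.

The third example shows that \eqref{peak} cannot be removed from Theorem~\ref{thm1}(c). Let
\[
R_3\in\{10,12\},\quad (F_1,F_2)=(10,10),\quad a^+=(30,4),\quad \bar a=(9,2),\quad \phi=(\tfrac12,\tfrac12).
\]
For both values of $R_3$, the vector $\phi$ is stabilizing by Proposition~\ref{exact}(ii). For $R_3=10$, however, \eqref{nominal} fails. For $R_3=12$, condition \eqref{nominal} holds and \eqref{light} fails, and the expression defining $\Phi_0$ equals $31/30$, so $\phi\notin\Phi_0$. The reason is that \eqref{dynamics} does not count the flow through an empty link against $R_3$.

In the last two examples, every solution of \eqref{dynamics} satisfies $f_{k3}\le F_k$. They therefore do not depend on our convention for selecting solutions.

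\section{Concluding remarks}\label{conclusion}

The stability conditions for the merge, with the two corrections in Theorem~\ref{thm1}, come from comparing the drain of a workload with its mean inflow. The proofs use the law of the on--off inflows only through \eqref{memory}, and never use the Markov property of the queues. Propositions~\ref{nec} and~\ref{suf} therefore also apply when the priorities respond to the traffic state.

Two questions are not settled here. One is the exact set of stabilizing priorities for the merge-diverge network under a given merge rule. The other is whether $\Phi_2$ remains stabilizing when one class can fill the common link and slow the admission of the other, so that (G) fails.

\end{document}
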